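# Certifying a fixed optimality gap for k-hyperplane clustering with a number of nodes independent of the data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of spatial branch-and-bound (SBB) trees for $k$-HC$_2$, the problem of fitting $k$ hyperplanes to $m$ points of $\mathbb R^n$ by orthogonal least squares. We prove that, for every instance and every $0<\varepsilon\le 1/2$, a tree with at most $(1/\varepsilon)^{(nk)^{O(nk)}}$ nodes certifies the lower bound $(1-\varepsilon)\mathrm{OPT}$. This number depends neither on $m$ nor on the coordinates of the points. The tree branches on data-dependent linear forms and uses only an elementary node bound. The result extends to every $p$-norm. For fixed $n,k,\varepsilon$ and a given target $V\le\mathrm{OPT}$, a tree certifying $(1-\varepsilon)V$ can be built with $O(m\log m)$ operations on real numbers.

Doubly exponential growth is unavoidable for node relaxations that convexify each data point separately. For $k=4h+1$ and $n=2k$, certifying any prescribed fraction of the optimum can require $2^{2^h}/(k(n+1)+1)$ leaves, whatever the branching rule.

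## 1 Introduction

Given points $a_1,\dots,a_m\in\mathbb R^n$, the $k$-Hyperplane Clustering problem $k$-HC$_2$ asks for hyperplanes $H_j=\{a:w_j^\top a=\gamma_j\}$, $j\in[k]$, minimizing $\sum_i\min_j d_2(a_i,H_j)^2$. Heuristics for it go back to Bradley & Mangasarian (2000). Proving that a solution is nearly optimal requires a lower bound, which SBB obtains by splitting the feasible region and relaxing each part.

Coniglio (2026) strengthens a mixed-integer formulation of the problem with polyhedral norm constraints and studies the number of nodes needed for a nonzero bound. We address the next question: how many nodes are needed for a bound that is close to the optimum?

**Previous works.** Deciding whether $\mathrm{OPT}=0$ is NP-hard (Megiddo & Tamir, 1982), but it can be done with a search tree whose size depends only on $n$ and $k$ (Langerman & Morin, 2005). That tree gives no multiplicative estimate of a positive optimum. Exact optimization takes time $m^{O(nk)}$ and is W[1]-hard in $k$ already in the plane (Bentert et al., 2026). General analyses of SBB, such as Du & Kearfott (1994), involve derivative bounds of the objective. Here these can be arbitrarily large compared with OPT.

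The closest geometric results concern coresets. For integer points and fixed $n,k,\varepsilon$, coresets exist whose size is polylogarithmic in $m$ and in the coordinate range (Edwards & Varadarajan, 2005; Varadarajan & Xiao, 2012; Tukan et al., 2022). The restriction on the coordinates is essential: for two planes in $\mathbb R^3$, a coreset may have to keep every point (Har-Peled, 2004). To our knowledge, no bound on the tree size in terms of $n,k,\varepsilon$ alone was known.

**Contributions.**

1. We prove such a bound for every $p$-norm, allowing branching on general linear forms (Theorem 2). It is a counterpart of the fact that integer infeasibility has certificates whose length depends only on the dimension (Lenstra, 1983; Cook et al., 1987).
2. The main step is a capping theorem (Theorem 1). The cost of each point can be capped so that the optimum drops by at most a factor $1-\varepsilon$, while all the caps together amount to $O_{n,k,\varepsilon}(\mathrm{OPT})$.
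3. We construct the tree deterministically for a given target value (Theorem 3).
4. For relaxations that convexify each point separately, we prove that doubly exponentially many leaves can be necessary (Theorem 4). With the usual branchings on variables, these relaxations can need $2^{\Omega(m)}$ leaves even for two lines in the plane (Proposition 1).

## 2 Preliminaries

Let $n\ge2$, $k\ge1$, $p\in[1,\infty]$ and $\frac1p+\frac1{p'}=1$. Data points may be repeated. We write $\theta_j=(w_j,\gamma_j)$ with $w_j\ne0$, $\theta=(\theta_1,\dots,\theta_k)$, and

$$\ell_i(\theta)=\min_{j\in[k]}\frac{(w_j^\top a_i-\gamma_j)^2}{\|w_j\|_{p'}^2},\qquad \mathrm{OPT}=\min_\theta\sum_{i=1}^m\ell_i(\theta).$$

This is the problem $k$-HC$_p$. For caps $T\in\mathbb R^m_+$, the *capped objective* is $F_T(\theta)=\sum_i\min\{\ell_i(\theta),T_i\}$.

**Trees and node bounds.** A *solution* $(\theta,x)$ consists of parameters with $\|w_j\|_{p'}=1$ and an assignment $x\in\{0,1\}^{m\times k}$ of each point to one hyperplane. Let $d_i(\theta,x)$ be the distance from $a_i$ to its assigned hyperplane. A node is a set $\Omega$ of solutions. The leaves of a tree must cover all solutions, up to relabeling the hyperplanes and changing the signs of the $\theta_j$. We consider two bounds:

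$$\mathrm{LB}(\Omega)=\sum_i\inf_{\Omega}d_i^2,\qquad \mathrm{LB}^+(\Omega)=\sup_{\varphi_1,\dots,\varphi_m}\ \inf_{\theta\in\mathbb R^{k(n+1)}}\sum_i\varphi_i(\theta).$$

The supremum is over convex functions $\varphi_i:\mathbb R^{k(n+1)}\to\mathbb R\cup\{+\infty\}$ with $\varphi_i(\theta)\le d_i(\theta,x)^2$ for all $(\theta,x)\in\Omega$.

The first is the classical bound of geometric branch-and-bound in facility location (Hansen et al., 1985). The second is at least as strong, since the $\varphi_i$ may be constant. It also dominates every convex relaxation in which the variables of different points interact only through $\theta$, such as big-$M$ and perspective relaxations with added norm constraints.

A tree *certifies* $V$ if every leaf has bound at least $V$. Our upper bounds use the weaker LB, and our lower bounds hold for the stronger $\mathrm{LB}^+$.

**Nets.** All probability measures below are finitely supported, and $\nu_S$ denotes $\nu$ conditioned on $S$. We use the net theorem of Haussler & Welzl (1987): for a set system of VC-dimension $d$ and $r\ge2$, some $O(dr\log(dr))$ points of the support meet every member of mass at least $1/r$. Intersections of two halfspaces of $\mathbb R^d$ have VC-dimension $O(d)$. In Section 3, implied constants are absolute, except in running times.

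## 3 The upper bounds and their proofs

### 3.1 Removing rare violations

Fix $k$ and $0<\varepsilon\le1/2$. A *clause* on $\mathbb R^D$ is a function $c=\min_{j\in[k]}|r_j|$ with affine $r_j$. Thus $\{c\le1\}$ is a union of $k$ slabs.

We will replace any distribution on $\mathbb R^D$ by another under which, after a slight widening of the slabs, rarely violated clauses are never violated. No other clause will be violated much more often than before. The proof distinguishes whether some affine function takes values on very many scales.

For $D\ge1$, let $\kappa=\varepsilon/(6(D+1))$. A *band* is an interval $\pm[(1+\kappa)^s,(1+\kappa)^{s+1})$ with $s\in\mathbb Z$. A nonempty subset $S$ of the support of $\nu$ is *$\tau$-spread* if some affine function $g$ has no zero on $S$ and satisfies $\nu_S(g\in I)<\tau$ for every band $I$.

The first lemma adapts the partition by scales of Edwards & Varadarajan (2005).

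**Lemma 1.** *There is an absolute constant $C\ge1$ with the following property. Let $0<\tau\le\varepsilon/(2kD)$ and $\xi=\tau^{CkD}$. Suppose that no set of $\nu$-mass at least $\xi$ is $\tau$-spread. Then there is a set $E$ with $\nu(E)\le\varepsilon/2$ such that every clause with $\nu(c>1)\le\xi$ satisfies $c\le1+\varepsilon$ on $\operatorname{supp}\nu\setminus E$.*

*Proof.* Let $L=\lceil\tau^{-1}\ln(1/\xi)\rceil$. If $g$ has no zero on $S$, repeatedly remove from $S$ the points in the heaviest band. Each step removes at least a fraction $\tau$ while the remaining mass is at least $\xi$. After at most $L$ steps, mass less than $\xi$ remains.

Given a nonempty finite set $W\subset\mathbb R^D$, we *split $S$ along $W$* as follows. Fix a basis of the affine functions vanishing on $W$; it has at most $D$ elements. Group the points of $S\setminus\operatorname{aff}W$ by the first basis function that is nonzero at them, and apply the removal process to each group. This divides $S$ into $S\cap\operatorname{aff}W$, a remainder of mass at most $D\xi$, and at most $DL$ nonempty *classes*. After rescaling, each class has an affine function that vanishes on $W$ and takes values in $[1,1+\kappa]$ on the class.

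We build an auxiliary tree. A vertex carries a nonempty set $S$ and, for each $j\in[k]$, points $v_{j,1},\dots,v_{j,t_j}$ and affine functions $g_{j,1},\dots,g_{j,t_j+1}$ such that

$$g_{j,s}(v_{j,s'})=0\ \text{ for } s'<s,\qquad g_{j,s}\in[1,1+\kappa]\ \text{ on } S\cup\{v_{j,s'}:s'\ge s\}.\tag{1}$$

At the root, $S=\operatorname{supp}\nu$, $t_j=0$ and $g_{j,1}=1$.

At each vertex, choose a net of $(2kD)^{O(1)}$ points of $S$ meeting every slab of $\nu_S$-mass at least $1/(2k)$. For each net point $v$ and each $j$, append $v$ to the $j$-th list of points and split $S$ along that list. Each class becomes a child, with its function appended to the $j$-th list of functions. This preserves (1).

By (1), the functions of each list are linearly independent, so $t_j\le D$ and the depth is at most $kD$. Let $b\ge2$ bound $kDL$ times the size of a net. Since $\tau\le1/(4kD)$, we can take $b\le C\tau^{-O(1)}$, with exponent independent of $C$. The tree has at most $2b^{kD}$ vertices.

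Let $E$ be the union of all remainders and of all vertex sets of mass less than $2\xi$. For $C$ large enough,

$$\nu(E)\le2b^{kD}(b+2)\xi\le\tau\le\varepsilon/2.$$

Now let $\nu(c>1)\le\xi$ and $y\in\operatorname{supp}\nu\setminus E$. We descend from the root, maintaining $y\in S$ and $|r_j(v_{j,s})|\le1$ for all listed points. As $y\notin E$, we have $\nu(S)\ge2\xi$, and hence $\nu_S(c\le1)\ge1/2$. So some net point $v$ and some $j$ satisfy $|r_j(v)|\le1$. In the corresponding split, $y$ is not in the remainder. If it is in a class, we move to that child.

The descent therefore ends with an index $j$ for which $y$ lies in the affine hull of the extended list. Dropping $j$ from the notation, write $y=\sum_{s=1}^t\alpha_sv_s$, where $\sum_s\alpha_s=1$ and $t\le D+1$. Applying $g_s$ and using (1) gives

$$\Big|\sum_{s'\ge s}\alpha_{s'}-1\Big|\le\kappa(1+\|\alpha\|_1)\qquad(s\in[t]).$$

Taking consecutive differences yields $\|\alpha\|_1\le1+2t\kappa(1+\|\alpha\|_1)$. Hence $\|\alpha\|_1\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$, and so $|r_j(y)|\le1+\varepsilon$. □

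When there are many scales, we can remove a dimension. We pair points that slabs rarely separate, as in Chazelle & Welzl (1989), using the packing argument of Dudley (1978).

**Lemma 2.** *There is an absolute constant $C'\ge1$ with the following property. Let $0<\beta<1$ and $\tau=(\beta\varepsilon/D)^{C'D}$. If $\operatorname{supp}\nu$ is $\tau$-spread, some probability measure $\nu'$ on a hyperplane of $\mathbb R^D$ satisfies*

$$\nu'(c>1+\varepsilon)\le\nu(c>1)+k\beta\qquad\text{for every clause }c.$$

*Proof.* Let $g$ witness that the support is spread. It is not constant. Call two support points $y,y'$ *far* if $|g(y)/g(y')|\notin(\varepsilon/3,3/\varepsilon)$. The points not far from a given one occupy at most $J=O(D/\varepsilon^2)$ bands, so their mass is at most $J\tau$. For a far pair, the point

$$z(y,y')=\frac{g(y')\,y-g(y)\,y'}{g(y')-g(y)}$$

lies on $\{g=0\}$. Its two coefficients sum to one, and their absolute values sum to at most $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$. Thus, for affine $r$,

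$$|r(y)|\le1\ \text{ and }\ |r(y')|\le1\quad\Longrightarrow\quad|r(z(y,y'))|\le1+\varepsilon.\tag{2}$$

Consider the following finite game. The first player gives each support point either a far partner or no partner. The second player chooses the intersection of a slab with the support. The loss is the mass of the points that have no partner or are separated from their partner by the slab. We claim that the value is at most $\beta$.

Fix a mixed strategy of the second player. The probability of separating two points is a pseudometric. Take a maximal set of points at pairwise distance greater than $\beta/4$, and let $P$ be its size.

If $P\ge2$, a union bound shows that $t=\lceil8\ln P/\beta\rceil$ independent slabs separate all its pairs with positive probability. These slabs create at most $(2t+1)^D$ membership patterns. Therefore $P\le(16\ln P/\beta+3)^D$. Using $\ln P\le2DP^{1/(2D)}$, we obtain $P\le(35D/\beta)^{2D}$.

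The support splits into $P$ groups of diameter at most $\beta/2$. Give each point a far partner from its own group whenever possible. A group containing a point without a partner has mass at most $J\tau$. The expected loss is thus at most $\beta/2+PJ\tau\le\beta$ for $C'$ large enough. This proves the claim.

By the minimax theorem, some random choice of partners has expected loss at most $\beta$ against every slab. Draw $y$ from $\nu$ and, independently, draw the partners. Let $\nu'$ be the law of $z(y,y')$, where $y'$ is the partner of $y$. If $y$ has no partner, use a fixed point of $\{g=0\}$ instead. Applying (2) to each of the $k$ slabs of $c$ gives the result. □

**Lemma 3.** *For every $D\ge1$ there is $\eta\ge\varepsilon^{(2kD)^{O(D)}}$ with the following property. For every probability measure $\nu$ on $\mathbb R^D$ there is a probability measure $\mu$ on $\mathbb R^D$ such that every clause satisfies*

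$$\mu\big(c>(1+\varepsilon)^D\big)\le\begin{cases}0&\text{if }\nu(c>1)\le\eta,\\ (1+\varepsilon)^{2D}\,\nu(c>1)&\text{otherwise.}\end{cases}$$

*Proof.* Write $\lambda=1+\varepsilon$. We prove the property in dimensions $d=0,\dots,D$, with thresholds $\eta_d$. For $d=0$, take $\mu=\nu$ and $\eta_0=\varepsilon/(2kD)$. For $d\ge1$, set

$$\beta=\frac{\varepsilon\eta_{d-1}}{2k},\qquad\tau=(\beta\varepsilon/d)^{C'd},\qquad\xi=\tau^{Ckd},\qquad\eta_d=\frac{\varepsilon\xi^2}2.$$

Then $\eta_{d-1}\ge\eta_d\ge\eta_{d-1}^{O(kd^2)}$, which gives the stated estimate for $\eta=\eta_D$.

We claim that every nonempty $R\subseteq\operatorname{supp}\nu$ contains a set $S$ with $\nu_R(S)\ge\xi$ for which some probability measure $\mu^S$ satisfies, for all clauses,

$$\mu^S(c>\lambda^d)\le\lambda^{2d-1}\nu_S(c>1),\qquad\mu^S(c>\lambda^d)=0\ \text{ if }\nu_S(c>1)\le\xi.\tag{3}$$

If Lemma 1 applies to $\nu_R$, take $S=R$ and $\mu^S=\nu_{R\setminus E}$. This works because $(1-\varepsilon/2)^{-1}\le\lambda$.

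Otherwise, some $S$ with $\nu_R(S)\ge\xi$ is $\tau$-spread. Apply Lemma 2 to $\nu_S$, and apply the induction hypothesis to the resulting measure $\nu'$ inside its hyperplane. Call the outcome $\mu^S$. With $q=\nu_S(c>1)$, the clause $c/\lambda$ exceeds 1 with $\nu'$-probability at most $q+\varepsilon\eta_{d-1}/2$. This is at most $\eta_{d-1}$ if $q\le\eta_{d-1}/2$, and at most $\lambda q$ otherwise. Since $\xi\le\eta_{d-1}/2$, we obtain (3).

Starting from the whole support, remove such sets $S$ until the remaining mass is at most $\varepsilon/2$. Each removed set has $\nu(S)\ge\varepsilon\xi/2$. Let $\mu$ be the mixture of the $\mu^S$ with weights proportional to $\nu(S)$. Normalizing costs at most a factor $\lambda$, so $\mu(c>\lambda^d)\le\lambda^{2d}\nu(c>1)$. Finally, if $\nu(c>1)\le\eta_d$, then $\nu_S(c>1)\le\xi$ for every removed set, and $\mu(c>\lambda^d)=0$. □

### 3.2 Caps with a bounded sum

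Following Coniglio (2026), we handle the normalization through a polyhedral norm, here one of arbitrary accuracy. Let $U_\varepsilon$ be a maximal $\varepsilon$-separated subset of the unit sphere of the $p$-norm. A volume comparison and duality give

$$|U_\varepsilon|\le(3/\varepsilon)^n,\qquad(1-\varepsilon)\|w\|_{p'}\le\max_{u\in U_\varepsilon}u^\top w\le\|w\|_{p'}.\tag{4}$$

**Theorem 1.** *For $0<\varepsilon\le1/2$ there is $M=M(n,k,\varepsilon)\le(1/\varepsilon)^{(nk)^{O(nk)}}$ with the following property. For every instance of $k$-HC$_p$ and every $0<V\le\mathrm{OPT}$, there are caps $T$ such that*

$$\sum_iT_i\le MV\qquad\text{and}\qquad F_T(\theta)\ge(1-\varepsilon)V\ \text{ for all }\theta.$$

*Proof.* Let $U=U_{\varepsilon/3}$ and fix $u=(u_1,\dots,u_k)\in U^k$. The affine space $Y_u=\{\theta:u_j^\top w_j=1,\ j\in[k]\}$ has dimension $D=nk$. On it, define

$$f_i(\theta)=\min_j(w_j^\top a_i-\gamma_j)^2,\qquad G_T=\sum_i\min\{f_i,T_i\}.$$

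Since $\|w_j\|_{p'}\ge1$ on $Y_u$, we have $\sum_if_i\ge V$ on all of $Y_u$.

Let $\eta$ be given by Lemma 3 with accuracy $\varepsilon/(12D)$. Put $\lambda=1+\varepsilon/(12D)$, so that $\lambda^{-4D}\ge1-\varepsilon/3$. We first find caps in $\mathcal T=\{T\ge0:\sum_iT_i\le V/\eta\}$ with $G_T\ge(1-\varepsilon/3)V$ on $Y_u$.

The function $G_T(\theta)$ is continuous and concave in $T$, and $\mathcal T$ is compact and convex. By compactness, it suffices to treat finite subsets of $Y_u$. By the minimax theorem, it then suffices to find, for each probability measure $\nu$ on $Y_u$, some $T\in\mathcal T$ with $\mathbb E_\nu G_T\ge(1-\varepsilon/3)V$.

Let $T_i=\min\{t\ge0:\nu(f_i>t)\le\eta\}$, and let $\mu$ be given by Lemma 3. For each $t>0$, the function $\sqrt{f_i/t}$ is a clause. Consequently,

$$\mathbb E_\mu f_i=\lambda^{2D}\int_0^\infty\mu(f_i>\lambda^{2D}t)\,dt\le\lambda^{4D}\int_0^{T_i}\nu(f_i>t)\,dt=\lambda^{4D}\,\mathbb E_\nu\min\{f_i,T_i\}.$$

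Summing over $i$ gives $\mathbb E_\nu G_T\ge\lambda^{-4D}V$. If $T\in\mathcal T$, we are done. Otherwise, scale $T$ down to a vector $T'$ with sum $V/\eta$. As $\nu(f_i>t)>\eta$ for $t<T_i'$, we get $\mathbb E_\nu G_{T'}\ge\eta\sum_iT'_i=V$.

We thus have suitable caps $T^u$ for every $u\in U^k$. Let $T=\sum_uT^u$ and $M=(9/\varepsilon)^{nk}/\eta$. Any $\theta$ can be rescaled, without changing its hyperplanes, so that $\max_{u'\in U}u'^\top w_j=1$ for every $j$. It then lies in some $Y_u$, and (4) gives $\ell_i(\theta)\ge(1-\varepsilon/3)^2f_i(\theta)$. Hence $F_T(\theta)\ge(1-\varepsilon/3)^3V\ge(1-\varepsilon)V$. □

The coreset literature suggests the caps $T_i=\mathrm{OPT}\cdot\sup_\theta\ell_i(\theta)/\sum_{i'}\ell_{i'}(\theta)$. They preserve the optimum, but on instances such as Har-Peled's their sum is $\Omega(m)\,\mathrm{OPT}$. Theorem 1 avoids this obstruction because the measure $\mu$ may use solutions outside the support of $\nu$.

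### 3.3 From caps to a tree

A *cell* of a finite set of nonzero linear forms is a connected component of the set where none of them vanishes. A form *crosses* a cell if it takes both signs on it. The next lemma is a version of the cutting construction of Clarkson (1987). We prove it to make the dependence on the dimension explicit.

**Lemma 4.** *Consider finitely many linear forms on $\mathbb R^d$, $d\ge2$, with positive weights, and let $r\ge2$. There is a set $\mathcal H$ of at most $(dr)^{O(d^2)}$ linear forms such that the given forms crossing any one cell of $\mathcal H$ carry at most a fraction $1/r$ of the weight.*

*Proof.* Take a net $\mathcal N$ of $(dr)^{O(1)}$ given forms that meets every set $\{h:h(y)>0>h(y')\}$ of relative weight at least $1/(d^2r)$. Discard zero forms and add the coordinate forms, so that the closed cells of $\mathcal N$ are pointed cones. Let $W$ contain one generator of each of their extreme rays; then $|W|\le2|\mathcal N|^{d-1}$. Let $\mathcal H$ define all hyperplanes spanned by $d-1$ independent elements of $W$.

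Take a point in a cell $K$ of $\mathcal H$. By Carathéodory's theorem, it is a positive combination of independent extreme rays of one closed cell of $\mathcal N$. There are exactly $d$ of them, since otherwise the point would lie on a hyperplane of $\mathcal H$. The facets of their cone lie on hyperplanes of $\mathcal H$, so the cone contains $K$.

A form crossing $K$ is positive on one of these rays and negative on another. No form of $\mathcal N$ does this. Each of the at most $d^2$ ordered pairs of rays therefore accounts for less than $1/(d^2r)$ of the weight. □

A set $\mathcal H$ of forms on $\mathbb R^{n+1}$ defines an SBB tree. For each $j\in[k]$ and each $h\in\mathcal H$ in turn, branch on $h(\theta_j)\ge0\ \vee\ h(\theta_j)\le0$, unless one alternative is implied by the earlier inequalities. The leaves correspond to the products $\overline K_1\times\dots\times\overline K_k$ of closed cells. There are at most $(|\mathcal H|+1)^{k(n+1)}$ of them.

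**Lemma 5.** *Let $T\ne0$ be caps and $0<\varepsilon,\delta\le1/2$. There is a set $\mathcal H$ of at most $(k/(\varepsilon\delta))^{O(n^3)}$ forms with the following property. For all cells $K_1,\dots,K_k$ and every $\theta\in K_1\times\dots\times K_k$ with nonzero $w_j$, the corresponding leaf $\Omega$ satisfies*

$$\mathrm{LB}(\Omega)\ge(1-\varepsilon)^2\Big(F_T(\theta)-\delta\sum_iT_i\Big).$$

*Proof.* Let $Q=\lceil2/\delta\rceil$. For each $i$ with $T_i>0$ and each $s\in[Q]$, put $t_{is}=\sqrt{sT_i/Q}$. Associate with $(i,s)$ the forms

$$(w,\gamma)\mapsto w^\top a_i-\gamma\pm t_{is}\,u^\top w\qquad(u\in U_\varepsilon),$$

each of weight $T_i/Q$. Apply Lemma 4 with $d=n+1$ and $r=4k|U_\varepsilon|/\delta$.

Call $(i,s)$ *good* if $t_{is}^2<\ell_i(\theta)$ and none of its forms crosses any $K_j$. Consider a good pair and an index $j$. Since $|w_j^\top a_i-\gamma_j|>t_{is}\|w_j\|_{p'}$, all forms of the pair have the same strict sign at $\theta_j$. They keep that sign, weakly, on $\overline K_j$. By (4),

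$$|w^\top a_i-\gamma|\ge(1-\varepsilon)\,t_{is}\|w\|_{p'}\qquad\text{on }\overline K_j.$$

So, if $i$ belongs to $q_i$ good pairs, it contributes at least $(1-\varepsilon)^2q_iT_i/Q$ to $\mathrm{LB}(\Omega)$.

Give the pair $(i,s)$ weight $T_i/Q$. The pairs with $t_{is}^2<\ell_i(\theta)$ weigh at least $F_T(\theta)-\sum_iT_i/Q$. Those with a crossing form weigh at most $2k|U_\varepsilon|\sum_iT_i/r$. Each of the two losses is at most $\frac\delta2\sum_iT_i$. □

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Every instance of $k$-HC$_p$ has an SBB tree with at most $(1/\varepsilon)^{(nk)^{O(nk)}}$ nodes that certifies $(1-\varepsilon)\mathrm{OPT}$ under* LB. *Each branching is on the sign of a linear form in a single $(w_j,\gamma_j)$.*

*Proof.* If $\mathrm{OPT}=0$, the root suffices. Otherwise, take $M\ge1$ and the caps of Theorem 1 with accuracy $\varepsilon/4$ and $V=\mathrm{OPT}$. Apply Lemma 5 with accuracy $\varepsilon/4$ and $\delta=\varepsilon/(4M)$. Every leaf has bound at least $(1-\varepsilon/4)^2(1-\varepsilon/2)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. The number of nodes is $(kM/\varepsilon)^{O(n^4k)}$, which is of the stated form. □

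Suitable caps can be found by the reweighting technique of Clarkson (1995).

**Theorem 3.** *Fix $n$, $k$ and $0<\varepsilon\le1/2$. Given an instance of $k$-HC$_2$ with $m\ge2$ and a target $V>0$, a deterministic algorithm either builds a tree certifying $(1-\varepsilon)V$ under* LB, *or correctly reports that $\mathrm{OPT}<V$. The tree has the form and size stated in Theorem 2. The algorithm uses $O(m\log m)$ real arithmetic operations, comparisons and square roots.*

*Proof.* Let $\varepsilon'=\varepsilon/5$, $M=M(n,k,\varepsilon')$ and $M'=2M/\varepsilon'$. Start with weights $\omega_i=1$ and repeat the following round.

1. Set $T_i=M'V\omega_i/\sum_{i'}\omega_{i'}$. Build the tree of Lemma 5 with accuracy $\varepsilon'$ and $\delta=\varepsilon'/M'$.
2. Pick one $\theta$ with nonzero $w_j$ in each product of cells. If all of them satisfy $F_T(\theta)\ge(1-2\varepsilon')V$, return the tree.
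3. Otherwise, take a failing $\theta$ and double $\omega_i$ for each $i$ in $S=\{i:\ell_i(\theta)>T_i\}$.

If no tree has been returned after $\lceil6(M/\varepsilon')\ln m\rceil$ rounds, report $\mathrm{OPT}<V$.

A returned tree certifies $(1-\varepsilon')^2(1-3\varepsilon')V\ge(1-\varepsilon)V$.

Suppose that $V\le\mathrm{OPT}$, and let $T^*$ be the caps of Theorem 1 with accuracy $\varepsilon'$. In Step 3 we have $\sum_{i\in S}T_i\le F_T(\theta)\le V$, so the total weight grows by a factor of at most $1+1/M'$. On the other hand,

$$\sum_{i\in S}T_i^*\ge F_{T^*}(\theta)-F_T(\theta)\ge\varepsilon'V\ge\frac{\varepsilon'}M\sum_iT_i^*.$$

By averaging, after $t$ executions of Step 3 some weight has been doubled at least $t\varepsilon'/M$ times. Hence $2^{t\varepsilon'/M}\le m\,e^{t\varepsilon'/(2M)}$, which forces $t<6(M/\varepsilon')\ln m$. So a tree is returned.

It remains to bound the cost of a round. For fixed dimension and accuracy, the net of Lemma 4 can be computed deterministically in linear time (Chazelle & Matoušek, 1996). To handle the weights of $N$ forms, replace a form of relative weight $\rho$ by $\lceil N\rho\rceil$ copies and halve the threshold. The rest of the round also costs $O(m)$. □

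## 4 The lower bounds and their proofs

### 4.1 Doubly exponentially many leaves can be necessary

We first construct a combinatorial system and then realize it with hyperplanes. As in Har-Peled (2004), two oppositely ordered encodings let two conditions exclude a single value from a long range. We apply this device recursively, squaring the range with every four additional hyperplanes.

Let $h\ge1$, $B=2^h$ and $k=4h+1$. Take $0\le l<h$ and a binary word $u$ whose length is a multiple of $2^l$. Cut $u$ into blocks of length $2^l$ and read them as integers $z_1,z_2,\dots$. Define

$$e_l^+(u)=1^{z_1}0\,1^{z_2}0\cdots,\qquad e_l^-(u)=e_l^+(\bar u),$$

where $\bar u$ is the bitwise complement of $u$.

Each $b\in\{0,1\}^B$ fills $k$ *registers*. One register, of level $-1$, holds $b$. At each level $l=0,\dots,h-1$ there are two pairs of registers, and each pair holds $(e_l^+(b),e_l^-(b))$.

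A *literal* states that a given register starts with a given nonempty word of length at most $B2^B$. A *test* is a set of literals with at most one for each register. It is *full* if it has exactly one for each. A filling of the registers *passes* the test if some literal is true. A test is *admissible* if at most one $b\in\{0,1\}^B$ fails it.

**Lemma 6.** *Every filling $\sigma$ of the registers with infinite binary words fails some full admissible test.*

*Proof.* A failed test can be made full by adding literals that are false for $\sigma$, and this preserves admissibility. So suppose, for a contradiction, that $\sigma$ passes all admissible tests. Say that a test *isolates* a word $u$ if $\sigma$ fails it and every $b$ that does not start with $u$ passes it. We prove the following claim for $l=0,\dots,h$.

*Let $|u|<B$ be a multiple of $2^l$, and let $\Gamma$ isolate $u$ using only levels at least $l$. Then there are $v\in\{0,1\}^{2^l}$ and a test $\Gamma'$, using only levels below $l$, such that $\Gamma\cup\Gamma'$ isolates $uv$.*

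For $l=0$, choose a bit $v$ such that the register of level $-1$ in $\sigma$ does not start with $u\bar v$. Let $\Gamma'$ consist of the literal stating that it does.

Assume the claim for $l<h$, and let $u,\Gamma$ satisfy its hypothesis for $l+1$. The claim for $l$ gives $v_1$ and $\Gamma_1$ such that $\Gamma\cup\Gamma_1$ isolates $uv_1$. Let $(R^+,R^-)$ be the first pair of registers of level $l$.

Adding to $\Gamma\cup\Gamma_1$ the literal "$R^+$ starts with $e_l^+(uv_1)$" gives a test that every $b$ passes. Hence this literal is true for $\sigma$. In the same way, $R^-$ starts with $e_l^-(uv_1)$ in $\sigma$. Let $z$ and $\bar z$ be the integers represented by $v_1$ and $\bar v_1$, and let $\Delta_1$ consist of the two literals

$$R^+\text{ starts with }e_l^+(u)\,1^{z+1},\qquad R^-\text{ starts with }e_l^-(u)\,1^{\bar z+1}.$$

Both are false for $\sigma$. If $b$ starts with $u$, the first is true when the next block exceeds $z$, and the second when that block is below $z$. Thus $\Gamma\cup\Delta_1$ isolates $uv_1$. It uses no level below $l$, so those registers are available again.

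Apply the claim for $l$ to $uv_1$ and $\Gamma\cup\Delta_1$, obtaining $v_2$ and $\Gamma_2$. Repeating the preceding argument with the second pair of level $l$ replaces $\Gamma_2$ by a test $\Delta_2$ on that pair. Then $\Gamma\cup\Delta_1\cup\Delta_2$ isolates $uv_1v_2$, which proves the claim for $l+1$.

Finally, the empty test isolates the empty word. The claim for $l=h$ gives a test isolating a word of length $B$. That test is admissible and $\sigma$ fails it, a contradiction. □

**Theorem 4.** *Let $h\ge1$, $k=4h+1$ and $n=2k$. For every $\alpha\in(0,1]$ there is an instance of $k$-HC$_2$ with $\mathrm{OPT}>0$ on which every tree certifying $\alpha\,\mathrm{OPT}$ under $\mathrm{LB}^+$ has at least*

$$\frac{2^{2^h}}{k(n+1)+1}$$

*leaves. The branchings may be arbitrary.*

*Proof.* Use coordinates $(s_j,t_j)_{j\in[k]}$ on $\mathbb R^n$. For $\Lambda\ge4$ and a finite binary word $\pi$, let $\operatorname{val}(\pi)=\sum_q\pi_q\Lambda^{-q}\in[0,1/3]$. The instance has two kinds of points.

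- For each full admissible test, with words $\pi_1,\dots,\pi_k$, there is a *test point* with $(s_j,t_j)=\Lambda^{|\pi_j|}(1,\operatorname{val}(\pi_j))$. The number $m_0$ of these points does not depend on $\Lambda$.
- In each subspace $Z_j=\{s_j=t_j=0\}$ there are $k(n-2)+1$ *anchors*, any $n-1$ of which affinely span $Z_j$. Each anchor is repeated $\Xi$ times.

Fix $\Lambda$ with $m_0/(\Lambda-1)^2<\alpha/40$.

*The optimum is large.* First suppose that $H_j\supseteq Z_j$ for all $j$. Then $H_j$ has an equation $\beta t_j=\beta's_j$ with $\beta^2+\beta'^2=1$. Say that $H_j$ *accepts* $\pi$ if $\Lambda^{|\pi|}|\beta\operatorname{val}(\pi)-\beta'|<1/6$. In that case $|\beta'|\le1/2$, hence $|\beta|\ge1/2$ and

$$|\operatorname{val}(\pi)-\beta'/\beta|<\Lambda^{-|\pi|}/3.$$

Two words that first disagree at position $q$ have values at least $\frac23\Lambda^{-q}$ apart, so they cannot both be accepted. All words accepted by $H_j$ are therefore prefixes of one infinite word. By Lemma 6, some test point is at distance at least $1/6$ from every $H_j$.

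It follows that $\mathrm{OPT}\ge1/40$ for large $\Xi$. Otherwise, take solutions of cost below $1/40$ along a sequence $\Xi\to\infty$. Their hyperplanes can be assumed to meet a fixed ball containing the data, so a subsequence converges. The limit covers every anchor and costs at most $1/40$ on the test points. By the pigeonhole principle, each $Z_j$ lies in a limit hyperplane. No hyperplane contains two of these subspaces, since any two span $\mathbb R^n$. After relabeling, $H_j\supseteq Z_j$ for all $j$, so the cost is at least $1/36$, a contradiction. Fix such a $\Xi$.

*A small tree has a weak leaf.* For $b\in\{0,1\}^B$, let $R_j(b)$ be the content of register $j$. Take the hyperplanes $t_j=\operatorname{val}(R_j(b))\,s_j$ and assign each point to a nearest one. In this solution the anchors have distance zero. A test point has distance at most $1/(\Lambda-1)$ whenever $b$ passes its test.

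Each of these $2^B$ solutions has a symmetric copy in some leaf. Suppose that a leaf $\Omega$ contains $k(n+1)+2$ of the copies. By Radon's theorem, some $\bar\theta$ lies in the convex hulls of the parameter vectors of two disjoint subfamilies.

Let $\varphi_1,\dots,\varphi_m$ be as in the definition of $\mathrm{LB}^+(\Omega)$. An admissible test is failed by at most one $b$, so it is passed throughout one of the two subfamilies. Convexity gives $\varphi_i(\bar\theta)\le(\Lambda-1)^{-2}$ for each test point, and $\varphi_i(\bar\theta)\le0$ for each anchor. Hence

$$\mathrm{LB}^+(\Omega)\le m_0/(\Lambda-1)^2<\alpha\,\mathrm{OPT}.$$

Every leaf of a certifying tree thus contains at most $k(n+1)+1$ of the copies. □

The same proof applies if the $\varphi_i$ are convex in $F$ shared functions of $\theta$, for instance all its monomials up to a given degree. The denominator then becomes $F+1$.

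### 4.2 Branching on variables does not suffice

**Proposition 1.** *Let $n=k=p=2$. Consider binary trees whose root contains all solutions and whose branchings are of three kinds: a disjunction on $(w_1,w_2)$ alone, a threshold on one $\gamma_j$, or the value of one $x_{ij}$. For every $m\ge13$ there is an instance on which such a tree needs at least $2^{\alpha m/5000}$ leaves to certify $\alpha\,\mathrm{OPT}$ under $\mathrm{LB}^+$, for every $\alpha\in(0,1]$.*

*Proof.* Place $m$ equally spaced points on the circle with center $(1,0)$ and radius $\rho=2^{-m-1}$. A strip of half-width $\rho/50$ meets the circle in at most two arcs. They cover at most a fraction $\arccos(0.96)/\pi<0.091$ of it. Two strips thus contain at most $0.182m+4\le m/2$ points, so $\mathrm{OPT}\ge m\rho^2/5000$.

Let the tree have $N$ leaves; we may assume $N\le2^m$. Some $t\in[0,1]$ is farther than $\rho$ from every threshold on $\gamma_1$ or $\gamma_2$. Define $\theta$ by $w_1=w_2=(t,\sqrt{1-t^2})$ and $\gamma_1=\gamma_2=t$.

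Descend from the root, following $\theta$ at branchings of the first two kinds. When the assignment of a point is first branched on, enter a child with the smaller number of leaves, and keep that assignment afterwards. We reach a leaf at which at most $\log_2N$ points are assigned.

Let $s_i=w_1^\top a_i-t$, so that $|s_i|\le\rho$. For an unassigned point, the leaf contains solutions with these normals, $(\gamma_1,\gamma_2)=(t\pm s_i,t\mp s_i)$ and $d_i=0$. Convexity gives $\varphi_i(\theta)\le0$. For an assigned point, $\varphi_i(\theta)\le\rho^2$. The bound of the leaf is therefore at most $\rho^2\log_2N$, and the claim follows. □

This instance can be repaired by translating the data, which amounts to changing the branching directions. Theorem 2 shows that a bounded number of well-chosen directions suffices on every instance.

## 5 Concluding remarks

With branching on linear forms, the worst-case size of an SBB certificate for $k$-HC$_2$ at a fixed relative gap depends only on $n$ and $k$. For every node bound between LB and $\mathrm{LB}^+$, its growth in these parameters is doubly exponential.

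The two estimates do not match in the top exponent. For $n=2k$, the upper bound is $2^{2^{O(k^2\log k)}}$ and the lower bound is $2^{2^{\Omega(k)}}$. We do not know whether doubly exponential growth in $k$ occurs in fixed dimension. Our constants are too large for direct use in a solver, and Theorem 3 certifies a target value without producing an incumbent solution.
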